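# Greedy Value Functions of Over-parameterized ReLU Networks: Sharp Entropy Exponents with Applications to Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the functions $x\mapsto\max_aQ(x,a)$, where the state $x$ has dimension $d$, the action $a$ has dimension $k$, and $Q$ is a norm-constrained ReLU network of arbitrary width. For one hidden layer, we determine the metric entropy of this class up to logarithmic factors for every $d$ and $k$. If $d\ge2$, the exponent is $2(d+k)/(d+k+3)$, so maximizing out the action removes none of its dimensions. If $d=1$, a geometric obstruction appears and the exponent is $(3\cdot2^k-1)/(3\cdot2^k+1)$. We derive approximation rates for Hölder functions that are optimal up to logarithms when $d$ divides $k$. When $k$ is unrestricted, the greedy value functions of any depth fill a Lipschitz ball, up to an absolute constant in the radius. Finally, we find the minimax rate for estimating an optimal value function from a $\beta$-mixing trajectory. It depends on $k$ even when an optimal policy is known and followed.

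**Keywords:** Continuous actions, Metric entropy, Norm-constrained networks, Minimax rates, $\beta$-mixing

## 1 Introduction

Consider the greedy value function

$$V_Q(x)=\max_{a\in[0,1]^k}Q(x,a),\qquad x\in[0,1]^d,\tag{1}$$

where $Q$ is a ReLU network with constrained weight norm and unrestricted width. The function $Q$ has $d+k$ variables and $V_Q$ has $d$. We ask which of these dimensions governs the complexity of $V_Q$.

The question comes from the over-parameterized fitted $Q$-iteration of Feng et al. (2023), whose regression targets are built from (1). Their analysis combines the approximation theory of Jiao et al. (2023) with the size-independent bounds of Golowich et al. (2018). Each iteration uses a fresh sample, so $V_Q$ can be treated as a fixed function, and the class of all such functions is never examined. That class matters as soon as one wants to learn a value function, or to know what a norm bound on $Q^*$ implies about $V^*$.

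Without maximization, the theory for one hidden layer is well developed. In dimension $d$, the metric entropy has exponent $2d/(d+3)$ (Siegel and Xu, 2024; Siegel, 2023). The corresponding approximation and regression rates are known (Yang and Zhou, 2023; Mao et al., 2024; Parhi and Nowak, 2023). For deeper networks, Nakhleh and Nowak (2026) give entropy bounds, and the preprint arXiv:2612.20642 shows that a second hidden layer improves the approximation rate.

Less is known about (1). Fan et al. (2019) work with finitely many actions, in which case the entropy exponent stays at its value in dimension $d$. Antos et al. (2007) point out that a maximum over infinitely many actions can destroy capacity control, and they restrict the policy search instead. In Haußmann et al. (2026), the action dimension enters the rates through coverage of the action space. Dong et al. (2019) show that $Q^*$ can be much more complex than the dynamics.

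To our knowledge, the entropy exponent of (1) was previously known only to lie between the immediate bounds

$$\frac{2d}{d+3}\qquad\text{and}\qquad\min\Big\{d,\ \frac{2(d+k)}{d+k+3}\Big\}.$$

We prove that it equals

$$p=p(d,k):=\begin{cases}\dfrac{2(d+k)}{d+k+3},&d\ge2,\\[3mm]\dfrac{3\cdot2^k-1}{3\cdot2^k+1},&d=1.\end{cases}\tag{2}$$

Our contributions are as follows.

- We establish (2) for networks with one hidden layer. For $d=1$, the exponents $5/7,\ 11/13,\ 23/25,\dots$ lie strictly between the immediate bounds.
- We show that maximization lowers the weight norm needed to approximate Hölder functions, and we identify the limiting class for unrestricted $k$ at every depth.
- We show that $n^{-2/(2+p)}$ is, up to logarithms, the minimax rate for estimating $V^*$ along an optimal trajectory.

### 1.1 Outlines

Section 2 defines the function classes. Section 3 gives the approximation and entropy results. Section 4 treats reinforcement learning, and Section 5 concludes. The theorems are proved in Appendix A.

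### 1.2 Notations

Throughout, $d,k\ge1$, $D=d+k$ and $\sigma(t)=\max\{t,0\}$. We write $\{t\}$ for the fractional part of $t$ and $\langle t\rangle$ for its distance to $\mathbb Z$. Trigonometric polynomials are real and $1$-periodic in each variable. The covering number $\mathcal N(\mathcal G,\epsilon,L^q)$ is taken with respect to Lebesgue measure on the unit cube. The Hölder class $\mathcal H^\zeta$ is the restriction to $[0,1]^d$ of the unit ball of $\zeta$-Hölder functions on $\mathbb R^d$. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, $k$ and $\zeta$.

## 2 ReLU networks with constrained weights and their greedy values

Let $\|A\|$ be the largest $\ell_1$ norm of a row of $A$. As in Feng et al. (2023), $\mathcal F(G,L,M)$ consists of the networks

$$u\mapsto A_L\,\sigma\big(A_{L-1}\cdots\sigma(A_0u+\boldsymbol b_0)\cdots+\boldsymbol b_{L-1}\big)$$

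with $L$ hidden layers of width at most $G$ that satisfy

$$\|A_L\|\prod_{l=0}^{L-1}\max\{\|(A_l,\boldsymbol b_l)\|,1\}\le M.$$

The input is $u=(x,a)\in[0,1]^D$. For $L=1$, rescaling shows that these are exactly the functions

$$Q(u)=\sum_{j=1}^Gc_j\sigma(\phi_j(u)),\quad\phi_j(u)=w_j\cdot u+b_j,\quad\|w_j\|_1+|b_j|\le1,\quad\sum_j|c_j|\le M.\tag{3}$$

**Definition 1 (Greedy value class)** *Let $\mathcal Q(M)$ be the closure of $\bigcup_G\mathcal F(G,1,M)$ in $C([0,1]^D)$, and let $\|Q\|_*$ be the least $M$ with $Q\in\mathcal Q(M)$. Define*

$$\mathcal V(M)=\{V_Q:Q\in\mathcal Q(M)\}.$$

The functional $\|\cdot\|_*$ is a norm, and $\mathcal V(M)=M\mathcal V(1)$. Every member of $\mathcal V(M)$ is bounded by $M$ and is $M$-Lipschitz. Moreover,

$$\|V_Q-V_{Q'}\|_\infty\le\|Q-Q'\|_\infty,\tag{4}$$

so the greedy values of finite networks are dense in $\mathcal V(M)$.

We use the Sobolev embedding $\|g\|_*\lesssim\|g\|_{W^{(D+3)/2,2}(\mathbb R^D)}$ of Mao et al. (2024) in the following anisotropic form.

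**Lemma 2** *Let $g$ be a trigonometric polynomial of degree at most $N_j$ in $u_j$, where $1\le N_j\le N$ for $j=1,\dots,D$. Then*

$$\|g\|_*\lesssim N^{3/2}(N_1\cdots N_D)^{1/2}\|g\|_\infty.$$

**Proof** Fix a smooth compactly supported $\chi$ that equals one on $[0,1]^D$, and put

$$\tilde g(v)=(\chi g)(Nv_1/N_1,\dots,Nv_D/N_D).$$

Its support has volume $O(\prod_j(N_j/N))$. By Bernstein's inequality for trigonometric polynomials, its derivatives of order $s$ are $O(N^s\|g\|_\infty)$. Hence

$$\|\tilde g\|_{W^{s,2}}\lesssim N^s\prod_j(N_j/N)^{1/2}\|g\|_\infty$$

for integer $s$, and for half-integer $s$ by Cauchy–Schwarz. Take $s=(D+3)/2$ and apply the embedding. On the cube, $g(u)=\tilde g(N_1u_1/N,\dots,N_Du_D/N)$, and this substitution does not increase $\|\cdot\|_*$. ■

## 3 Error analysis

### 3.1 Approximation error

High frequencies are expensive under a norm constraint. The Kronecker substitution $x\mapsto(x,Kx,K^2x,\dots)$ trades one high frequency for several low frequencies in more variables. We let the maximization carry out this substitution. Each action coordinate then acts like one layer in the sawtooth constructions of Telgarsky (2016).

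Fix nonnegative integers $r_1+\dots+r_d=k$. Label the action coordinates $a_{i,j}$, $1\le j\le r_i$, and put $a_{i,0}=x_i$. Fix integers $2\le K_1,\dots,K_r\le N$, where $r=\max_ir_i$, and define

$$P_0=1,\qquad P_j=K_1\cdots K_j,\qquad B=\max_jK_j/P_{j-1},\qquad a^\circ_{i,j}(x)=\{P_jx_i\}.$$

**Lemma 3** *Let $f$ be a trigonometric polynomial of degree at most $\Omega_i$ in $x_i$, for integers $1\le\Omega_i\le NP_{r_i}$. Then there is $Q$ with $V_Q(x)=Q(x,a^\circ(x))=f(x)$ for all $x\in[0,1]^d$ and*

$$\|Q\|_*\lesssim\Big(N^{3/2}\prod_i\Omega_i^{1/2}+B\max_i\Omega_i\Big)\|f\|_\infty.$$

**Proof** Consider the normalized Fejér kernel

$$\varphi_K(t)=\frac1K\sum_{|\omega|<K}\Big(1-\frac{|\omega|}K\Big)e^{2\pi\mathrm i\omega t}=\Big(\frac{\sin\pi Kt}{K\sin\pi t}\Big)^2.$$

It is nonnegative, $\varphi_K(0)=1$, and $\sum_{z=0}^{K-1}\varphi_K(t-z/K)=1$. For a periodic function $h$ of one variable, define

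$$(\mathcal L_Kh)(u,v)=\sum_{z=0}^{K-1}h\Big(\frac{v+z}K\Big)\varphi_K\Big(u-\frac{v+z}K\Big).$$

Then $\|\mathcal L_Kh\|_\infty\le\|h\|_\infty$ and $(\mathcal L_Kh)(u,Ku)=h(u)$. The operator sends $e^{2\pi\mathrm i\nu t}$ to

$$\sum_{|\omega|<K,\ \omega\equiv\nu\ (\mathrm{mod}\ K)}\Big(1-\frac{|\omega|}K\Big)e^{2\pi\mathrm i(\omega u+(\nu-\omega)v/K)}.$$

Thus it turns degree $\Omega$ into degree less than $K$ in $u$ and at most $\lceil\Omega/K\rceil$ in $v$.

Let $q_i$ be the largest $j\le r_i$ with $P_j\le\Omega_i$. For each $i$, apply $\mathcal L_{K_1}$ to $f$ in the variable $x_i$, and call the new variable $a_{i,1}$. Then apply $\mathcal L_{K_2}$ in $a_{i,1}$, and continue for $q_i$ steps. The result is a trigonometric polynomial $g$ with $\|g\|_\infty\le\|f\|_\infty$ and $g(x,a^\circ(x))=f(x)$.

The degree of $g$ in $a_{i,j}$ is at most $K_{j+1}$ for $j<q_i$, at most $\lceil\Omega_i/P_{q_i}\rceil$ for $j=q_i$, and zero for $j>q_i$. Each of these bounds is at most $\min\{N,2\Omega_i/P_j\}$, and the product of the nonzero ones is at most $2^d\prod_i\Omega_i$. Lemma 2 gives

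$$\|g\|_*\lesssim N^{3/2}\prod_i\Omega_i^{1/2}\|f\|_\infty.$$

Put $\Delta_{i,j}=\langle a_{i,j}-K_ja_{i,j-1}\rangle$. By induction,

$$\langle a_{i,j}-P_jx_i\rangle\le\sum_{l=1}^j(P_j/P_l)\Delta_{i,l}.$$

Bernstein's inequality and periodicity therefore give

$$|g(x,a)-f(x)|\le\Delta(x,a):=4\pi k\|f\|_\infty\sum_{i=1}^d\sum_{l=1}^{r_i}\frac{\Omega_i}{P_l}\Delta_{i,l}.$$

Set $Q=g-\Delta$. Then $Q(x,a)\le f(x)$, with equality at $a=a^\circ(x)$. On the cube, $\Delta_{i,l}$ is a sum of $O(K_l)$ units, each of norm $O(K_l)$. Since $K_l^2/P_l\le B$, we get $\|\Delta\|_*\lesssim B\max_i\Omega_i\|f\|_\infty$. ■

Write $\bar\Omega_i=NP_{r_i}$ and $\Pi=\prod_i\bar\Omega_i$. We use two choices of parameters, each indexed by an integer $t\ge2$.

- **For $d\ge2$,** take $r_i\le\lceil k/d\rceil$ and $K_j=N=t$. Then $B=t$, $\Pi=t^D$ and $B\max_i\bar\Omega_i\le t^{\lceil k/2\rceil+2}\le t^{(D+3)/2}$.
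- **For $d=1$,** take $K_j=t^{2^j}$ and $N=t^{2^k+1}$. Then $P_j=t^{2^{j+1}-2}$, $B=t^2$, $\Pi=t^{3\cdot2^k-1}$ and $B\Pi=N^{3/2}\Pi^{1/2}$.

In both cases,

$$B\max_i\bar\Omega_i\le N^{3/2}\Pi^{1/2}=\Pi^{1/p}.\tag{5}$$

We measure the approximation error by

$$\mathcal E(\mathcal H^\zeta,\mathcal V(M))=\sup_{f\in\mathcal H^\zeta}\inf_{V\in\mathcal V(M)}\|f-V\|_\infty.$$

**Theorem 4** *Suppose that $d$ divides $k$ and $0<\zeta<d/2$. For $M\ge1$,*

$$\mathcal E(\mathcal H^\zeta,\mathcal V(M))\lesssim M^{-\zeta/(d/p-\zeta)}.$$

**Remark 5** For $d\ge2$, the exponent is

$$\frac{2\zeta}{d-2\zeta+3d/(d+k)}.$$

At $k=0$, this formula gives the exponent $2\zeta/(d+3-2\zeta)$ of Yang and Zhou (2023). As $k\to\infty$, it increases to $2\zeta/(d-2\zeta)$. By the lower bound of Jiao et al. (2023), norm-constrained networks of any fixed depth cannot exceed that value.

### 3.2 Metric entropy

We now state the main result. Let $\vartheta=1$ if $d\ge2$, and $\vartheta=4k+1$ if $d=1$.

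**Theorem 6** *Let $d,k\ge1$ and $q\in[1,\infty]$, and let $p$ be given by (2). If $\epsilon/M$ is sufficiently small, then*

$$(M/\epsilon)^p\ \lesssim\ \log\mathcal N(\mathcal V(M),\epsilon,L^q)\ \lesssim\ (M/\epsilon)^p\log^\vartheta(M/\epsilon).$$

For $d\ge2$, the new part is the lower bound. Two state coordinates suffice to steer the maximizer through the whole action cube, at no greater cost than that of the oscillations being read there.

For $d=1$, steering is more expensive, and both bounds are new. Wherever $V_Q$ bends sharply downward, the maximizer must lie near kinks of $Q$ of substantial total weight. This confines it to the neighborhoods of a few hyperplanes. Repeating the argument inside each hyperplane confines it, after $k$ rounds, to the neighborhoods of a few lines. The branching factor is squared in each round, which produces the term $2^k$.

**Remark 7** If $Q$ had bounded second derivatives, $V_Q$ would be semiconvex, and the entropy exponent would be at most $d/2$ for every $k$ (Bronshtein, 1976). The exponent (2) exceeds $d/2$ when $d=1$, when $d=2$ and $k\ge2$, and when $d=3$ and $k\ge7$.

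Theorem 6 shows that Theorem 4 is optimal up to logarithms.

**Corollary 8** *For all $d,k\ge1$, $0<\zeta<d/p$ and $M\ge2$,*

$$\mathcal E(\mathcal H^\zeta,\mathcal V(M))\gtrsim\big(M\log^{\vartheta/p}M\big)^{-\zeta/(d/p-\zeta)}.$$

**Proof** Let $\epsilon$ be $c$ times the right-hand side. If the approximation error is below $\epsilon$, then an $\epsilon$-cover of $\mathcal V(M)$ is a $2\epsilon$-cover of $\mathcal H^\zeta$. The entropy of $\mathcal H^\zeta$ has order $\epsilon^{-d/\zeta}$ (Kolmogorov and Tikhomirov, 1959), so

$$\epsilon^{-d/\zeta}\lesssim(M/\epsilon)^p\log^\vartheta(M/\epsilon).$$

This fails for a sufficiently small $c$ independent of $M$. ■

### 3.3 The curse of dimensionality returns

Let $\mathrm{Lip}(M)$ consist of the functions $f$ on $[0,1]^d$ with $\|f\|_\infty\le M$ such that

$$|f(x)-f(y)|\le\sum_i\lambda_i|x_i-y_i|\quad\text{for all }x,y,$$

for some $\lambda_i\ge0$ with $\sum_i\lambda_i\le M$.

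**Theorem 9** *There is an absolute constant $C$ such that the following hold for every $d$.*

*(a) For all $k$, $G$, $L$ and $Q\in\mathcal F(G,L,M)$, we have $V_Q\in\mathrm{Lip}(M)$.*

*(b) For all $f\in\mathrm{Lip}(M)$ and $\epsilon>0$, there are $k$, $G$ and $Q\in\mathcal F(G,1,CM)$ with $\|f-V_Q\|_\infty\le\epsilon$.*

Thus, if the action dimension is unrestricted, a norm bound on $Q$ says no more about $V_Q$ than a Lipschitz bound does, and depth changes the radius by at most a constant. The class $\mathrm{Lip}(M)$ has entropy exponent $d$, although $p(d,k)<2$ for every finite $k$.

## 4 Applications in Reinforcement Learning

Consider a Markov decision process with state space $[0,1]^d$, action space $[0,1]^k$, rewards in $[-1,1]$ and discount factor $\gamma\in[0,1)$. Let $Q^*$ be the optimal action-value function and $V^*=V_{Q^*}$. We estimate $V^*$ from data generated by an optimal policy, so there is no distribution shift.

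**Assumption 10** *We have $Q^*\in\mathcal Q(M)$. The trajectory $\{(X_i,A_i,R_i)\}_{i\ge1}$ is generated by a stationary optimal policy and is strictly stationary, with $X_1\sim\nu$. Its $\beta$-mixing coefficients satisfy $\beta_s\le\bar\beta\exp(-c_0s^\eta)$ for $s\ge1$.*

**Theorem 11** *Fix $M,\bar\beta,c_0,\eta>0$ and $\gamma\in[0,1)$. For all sufficiently large $n$,*

$$n^{-2/(2+p)}\ \lesssim\ \inf_{\widehat V}\sup\ \mathbb E\|\widehat V-V^*\|_{L^2(\nu)}^2\ \lesssim\ n^{-2/(2+p)}(\log n)^{\vartheta+\max\{1,1/\eta\}}.$$

*The infimum is over estimators based on the first $n$ steps, and the supremum is over models satisfying Assumption 10. The constants may depend on the fixed parameters. The lower bound holds even if the policy and the transition kernel are known.*

For $d\ge2$, the rate is $n^{-(d+k+3)/(2d+2k+3)}$. This is the rate for regression with shallow norm-constrained networks on the entire state-action cube (Parhi and Nowak, 2023). For $d=1$, the rate is

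$$n^{-(6\cdot2^k+2)/(9\cdot2^k+1)}.$$

Its exponent is $14/19$ at $k=1$ and decreases to $2/3$.

**Remark 12** Feng et al. (2023) suggest that the rates improve when the state-action pairs stay on a low-dimensional manifold. In our lower bound, the pairs lie on the graph of $a^\circ$, a finite union of flat $d$-dimensional pieces. There is no conflict with bounds for a fixed manifold, because the graph varies with $n$. Theorem 11 shows that control of its geometry has to be assumed separately, since a norm bound on $Q^*$ does not provide it.

## 5 Conclusion

We have determined the entropy exponent of the greedy value functions of shallow norm-constrained networks in all state and action dimensions. With at least two state coordinates, every action coordinate counts as a full dimension. With one state coordinate, the exponent approaches the Lipschitz exponent geometrically in $k$.

Our constructions remain valid at every depth, but the matching upper bounds on the entropy are proved only for one hidden layer. We also leave open the logarithmic factors, and the exact Hölder approximation rate when $d$ does not divide $k$ or when $\zeta\ge d/2$.

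## Appendix A. Proofs

We prove Theorems 4, 6, 9 and 11 in turn.

### A.1 Proof of Theorem 4

Use the parameters leading to (5). Since $d$ divides $k$, all $\bar\Omega_i$ equal a common value $\Omega$, and $\Pi=\Omega^d$.

Given $f\in\mathcal H^\zeta$, a smooth cutoff and periodization give a periodic $\bar f$ of Hölder norm $O(1)$ with $\bar f(x/2)=f(x)$ on $[0,1]^d$. By Jackson's theorem, there are trigonometric polynomials $f_s$, $s\ge0$, of degree at most $2^s$ in each variable, such that

$$\|f_s\|_\infty\lesssim2^{-s\zeta},\qquad\Big\|\bar f-\sum_{2^s\le\Omega}f_s\Big\|_\infty\lesssim\Omega^{-\zeta}.$$

Let $Q_s$ be given by Lemma 3 for $f_s$, and set $Q=\sum_{2^s\le\Omega}Q_s$. All the $Q_s$ are maximized at the same action $a^\circ(x)$, so $V_Q=\sum_{2^s\le\Omega}f_s$.

We have $B2^s\le N^{3/2}2^{sd/2}$. For $d\ge2$ this follows from $B=N$, and for $d=1$ from $B\Omega^{1/2}=N^{3/2}$. Since $\zeta<d/2$,

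$$\|Q\|_*\lesssim N^{3/2}\sum_{2^s\le\Omega}2^{s(d/2-\zeta)}\lesssim N^{3/2}\Omega^{d/2-\zeta}=\Omega^{d/p-\zeta}.$$

The function $Q(x/2,a)$ obeys the same bound, and its greedy value approximates $f$ within $O(\Omega^{-\zeta})$. Consecutive admissible values of $\Omega$ have bounded ratios. For large $M$, we can therefore choose $\Omega^{d/p-\zeta}\asymp M$ with $\|Q\|_*\le M$. For bounded $M$, the zero function suffices. ■

### A.2 Proof of Theorem 6

#### Step 1: The lower bound

It is enough to construct a packing in $L^1$.

**Lemma 13** *If $\epsilon/M$ is small, there is a finite family $\{Q_y\}\subset\mathcal Q(M)$ whose cardinality has logarithm $\gtrsim(M/\epsilon)^p$, with the following properties. All $Q_y$ have a common greedy policy $a^\circ$. Their greedy values $f_y$ satisfy $\|f_y\|_\infty\le\epsilon$ and $\|f_y-f_{y'}\|_{L^1}\gtrsim\epsilon$ for $y\ne y'$.*

**Proof** Use the parameters leading to (5). For signs $y=(y_z)$ indexed by $z\in\prod_i\{0,\dots,\bar\Omega_i-1\}$, put

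$$f_y(x)=\epsilon\sum_zy_z\prod_i\varphi_{\bar\Omega_i}(x_i-z_i/\bar\Omega_i).$$

Then $\|f_y\|_\infty\le\epsilon$, and $f_y$ equals $\epsilon y_z$ at the grid point $(z_i/\bar\Omega_i)_i$. Lemma 3 and (5) give $Q_y$ with $\|Q_y\|_*\le C\epsilon\Pi^{1/p}$. Take the largest $t$ for which this bound is at most $M$. Then $\Pi\asymp(M/\epsilon)^p$.

If $y_z\ne y'_z$, Bernstein's inequality gives $|f_y-f_{y'}|\ge\epsilon$ on a box with sides $c/\bar\Omega_i$ at that grid point. These boxes are disjoint for small $c$. By the Varshamov–Gilbert bound, there are at least $2^{\Pi/8}$ sign vectors with pairwise Hamming distance at least $\Pi/8$. They form the required family. ■

For the upper bound, it suffices to take $M=1$ and $q=\infty$, and to cover the greedy values of finite networks.

#### Step 2: The upper bound for $d\ge2$

We use the following theorem of Siegel (2023). For every probability measure $\mu$ on $S^{D-1}\times[-1,1]$ and every $m\ge1$, there is a probability measure $\mu'$ with at most $m$ atoms such that

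$$\sup_{\|u\|_2\le1}\Big|\int\sigma(w\cdot u+b)\,d(\mu-\mu')(w,b)\Big|\lesssim m^{-(D+3)/(2D)}.$$

Rescale the cube into the unit ball, and collect the units of (3) that are affine on the ball. Apply the theorem separately to the remaining units with positive and with negative coefficients, taking $m\asymp\epsilon^{-2D/(D+3)}$. Then $Q$ is within $\epsilon$ of a network with $O(m)$ units and total weight $O(1)$.

Rounding the parameters gives an $O(\epsilon)$-cover of $\mathcal Q(1)$ with logarithmic cardinality $O(m\log(1/\epsilon))$. The claim follows from (4).

#### Step 3: Locating the maximizers for $d=1$

Let $\epsilon$ be small and put $\ell=\log(1/\epsilon)$. Fix a network (3) with $M=1$, and write $V=V_Q$. Subtract

$$\sum_{l=1}^k\big(\sigma(-a_l)+\sigma(a_l-1)\big)$$

from $Q$. This does not change $Q$ on the cube. The new network has the form (3) with $\sum_j|c_j|\le C_1:=1+3k$. Since the original network is $1$-Lipschitz, the new one satisfies

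$$Q(x,a)\le V(x)\qquad\text{for all }x\in[0,1],\ a\in\mathbb R^k.\tag{6}$$

Call $u=(x,a)\in[0,1]^D$ *greedy* if $Q(u)=V(x)$. Let $H_j=\{\phi_j=0\}$, and give it weight $|c_j|$. Distances below are Euclidean.

We use the $\varepsilon$-net theorem of Haussler and Welzl (1987) in the following form. Consider finitely many hyperplanes in $\mathbb R^D$ of total weight at most $C_1$, and let $0<\theta\le C_1$. There is a subfamily of size $O(\theta^{-1}\log(2C_1/\theta))$ such that every segment meeting hyperplanes of total weight at least $\theta$ meets a member of the subfamily. The theorem applies because segments pick out only $O(s^{2D})$ subsets of any $s$ hyperplanes, so the VC dimension is bounded. For $\theta>C_1$, the empty subfamily suffices.

The next proof compares $V$ with parabolas from below, a device familiar from elliptic regularity theory (Caffarelli and Cabré, 1995).

**Lemma 14** *Let $m>0$ satisfy $\epsilon m\le1$ and $\epsilon m^2\ge32C_1$. Let $F\subset\mathbb R^D$ be an affine subspace of dimension at least two. Suppose that*

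$$E=\{u\in[0,1]^D:\operatorname{dist}(u,F)\le1/m\}$$

*is nonempty, and let $I$ be its projection on the state axis. Then there exist*

- *a piecewise affine function $\underline V$ on $I$ with $O(m)$ pieces, such that $\underline V\le V+\epsilon$ and $|\underline V|\lesssim1/\epsilon$;*
- *a family of $O(\ell^4/(\epsilon m))$ affine hyperplanes of $F$,*

*such that every greedy point $(x,a)\in E$ either satisfies $\underline V(x)\ge V(x)-2\epsilon$ or lies within $2/m$ of a member of the family.*

**Proof** If $I$ is a point, take $\underline V=V$. Otherwise write $I=[x_0,x_0+r]$, and let $e$ be a difference of two points of $E$ whose state coordinate is $r$. Then $\|e\|_\infty\le1$, so $|w_j\cdot e|\le1$ for all $j$.

*The minorant.* Put $\kappa=\epsilon m^2$ and $v(t)=V(x_0+rt)$. Let $\Gamma$ be the greatest convex minorant of $v(t)+\kappa t^2$ on $[0,1]$. Its slopes lie in $[-1,1+2\kappa]$.

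Divide $[0,1]$ into $O(m)$ intervals of length at most $1/m$, in the interior of each of which the slope of $\Gamma$ varies by at most $\kappa/m$. The linear interpolant of $\Gamma(t)-\kappa t^2$ on this partition has error at most $\kappa/m^2=\epsilon$. Regarded as a function on $I$, this interpolant is $\underline V$. It satisfies $\underline V\le V+\epsilon$ and $|\underline V|\lesssim\kappa\le1/\epsilon$.

*Exceptional points lie near heavy kinks.* Let $u=(x_0+rt_0,a)\in E$ be greedy. Define

$$\omega(\tau)=\sum_{j:\ H_j\text{ meets }u+[-\tau,\tau]e}|c_j|\,|w_j\cdot e|.$$

Let $\tau$ range over the $O(\ell)$ values $2^i/m$, $0\le i\le\lceil\log_2m\rceil$. Suppose first that $\omega(\tau)\le\kappa\tau/2$ for all of them.

The function $g(s)=Q(u+se)$ is piecewise affine, and its slope jumps on $[-|s|,|s|]$ have total size at most $\omega(|s|)$. Hence, for $|s|\le1$,

$$|g(s)-g(0)-g'(0+)s|\le|s|\,\omega(|s|)\le\epsilon+\kappa s^2.$$

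By (6), $v(t_0+s)\ge g(s)$ whenever $t_0+s\in[0,1]$. Also $v(t_0)=g(0)$. Therefore

$$v(t_0+s)+\kappa(t_0+s)^2\ge v(t_0)+\kappa t_0^2-\epsilon+\big(g'(0+)+2\kappa t_0\big)s.$$

The right-hand side is affine in $s$, so it is also at most $\Gamma(t_0+s)$. Taking $s=0$ gives $\underline V\ge V-2\epsilon$ at the state of $u$.

It remains to treat greedy points with $\omega(\tau)>\kappa\tau/2$ for one of the values $\tau$. For $\rho\in\{1/2,1/4,\dots\}$, let

$$J_\rho=\{j:\rho<|w_j\cdot e|\le2\rho\}.$$

The classes with $\rho\le\epsilon m/(8C_1)$ together contribute at most $\epsilon m/4\le\kappa\tau/4$ to $\omega(\tau)$. The other classes have $\rho\ge4/m$, and there are $O(\ell)$ of them. For one of these, the hyperplanes indexed by $J_\rho$ that meet $u+[-\tau,\tau]e$ have total weight at least

$$\theta_{\tau,\rho}=\frac{c\kappa\tau}{\rho\ell}.$$

*Covering the exceptional points.* For each such pair $(\tau,\rho)$, apply the $\varepsilon$-net theorem to $J_\rho$ with threshold $\theta_{\tau,\rho}$. It selects $O(\rho\ell^2/(\kappa\tau))$ hyperplanes, independently of $u$. For the pair associated with $u$, some selected $H_j$ meets the segment. Thus $|\phi_j(u)|\le2\rho\tau\le\tau$.

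Let $u'$ be the projection of $u$ on $F$, and let $e'$ be the projection of $e$ on the direction space of $F$. Then

$$|\phi_j(u')|\le\tau+1/m\le2\tau,\qquad|w_j\cdot e'|\ge\rho-2/m\ge\rho/2,\qquad\|e'\|_2\le\sqrt D.$$

So $F\cap H_j$ is a hyperplane of $F$, and $u'$ lies within $4\sqrt D\,\tau/\rho$ of it. This strip in $F$ is covered by the $1/m$-neighborhoods of $O(m\tau/\rho)$ parallel hyperplanes of $F$. The point $u$ is within $2/m$ of one of them.

Each pair $(\tau,\rho)$ contributes

$$O\Big(\frac{\rho\ell^2}{\kappa\tau}\cdot\frac{m\tau}\rho\Big)=O\Big(\frac{\ell^2}{\epsilon m}\Big)$$

hyperplanes of $F$, and there are $O(\ell^2)$ pairs. ■

Define a real number $t$ by $\epsilon=t^{-(3\cdot2^k+1)}$, and put

$$m_i=\epsilon^{-1}t^{-2^{i+1}}\quad(0\le i\le k),\qquad N=m_k=t^{2^k+1},\qquad h=N^{-3/2}.$$

Direct calculation gives

$$m_0=\epsilon^{-p},\qquad m_{i+1}=\epsilon m_i^2,\qquad1/m_{k-1}\le h,\qquad hm_0^{-1/2}=\epsilon.\tag{7}$$

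For small $\epsilon$, each of $m_0,\dots,m_{k-1}$ satisfies the hypotheses of Lemma 14, and $2/m_i\le1/m_{i+1}$.

Apply the lemma to $F=\mathbb R^{k+1}$ with $m=m_0$. Apply it to each resulting subspace with $m=m_1$, and continue for $k$ rounds, discarding subspaces for which $E$ is empty. Since $1/(\epsilon m_i)=m_i/m_{i+1}$, there are $O(\ell^{4i}m_0/m_i)$ subspaces after $i$ rounds. We obtain

- functions $\underline V$ with $O(\ell^{4k}m_0)$ affine pieces in total;
- a family of $O(\ell^{4k}m_0/N)$ lines.

Every greedy point $(x,a)$ either satisfies $\underline V(x)\ge V(x)-2\epsilon$ for one of these functions, or lies within $2h$ of one of these lines.

#### Step 4: Encoding the value function for $d=1$

Each $\phi_j$ changes sign at most once along a line. We can therefore cut the part of each line in $[-2,3]^D$ into $O(N)$ segments $S$ of length at most $1/N$, such that the units whose $\phi_j$ takes both signs on $S$ have total weight at most $1/N$. There are $O(\ell^{4k}m_0)$ segments in all.

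The next lemma is Maurey's sampling argument with a local affine correction. A single sampled network serves all the segments.

**Lemma 15** *There are a network $\widetilde Q$ with $\lceil m_0\ell\rceil$ units and total weight at most $C_1$, and affine functions $A_S$ with coefficients $O(1)$, such that*

$$|Q-\widetilde Q-A_S|\lesssim\epsilon$$

*on the $4h$-neighborhood of each segment $S$.*

**Proof** Put $A_{j,S}=\phi_j$ if $\phi_j\ge0$ on $S$, and $A_{j,S}=0$ otherwise. The remainder $R_{j,S}=\sigma(\phi_j)-A_{j,S}$ is $1$-Lipschitz. On the $4h$-neighborhood of $S$,

$$|R_{j,S}|\le4h+N^{-1}\mathbf 1\{\phi_j\text{ takes both signs on }S\}.$$

Consequently, $|R_{j,S}|\le5/N$ and $\sum_j|c_j|R_{j,S}^2\lesssim h^2+N^{-3}=2h^2$ there.

Let $\bar c=\sum_j|c_j|$ and $G'=\lceil m_0\ell\rceil$. Draw $j_1,\dots,j_{G'}$ independently with probabilities $|c_j|/\bar c$, and set

$$\widetilde Q=\frac{\bar c}{G'}\sum_{s=1}^{G'}\operatorname{sgn}(c_{j_s})\sigma(\phi_{j_s}),\qquad A_S=\sum_jc_jA_{j,S}-\frac{\bar c}{G'}\sum_{s=1}^{G'}\operatorname{sgn}(c_{j_s})A_{j_s,S}.$$

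At each point of the neighborhood, $Q-\widetilde Q-A_S$ is an average of $G'$ independent centered variables of variance $O(h^2)$ and size $O(1/N)$.

Take an $\epsilon$-net of each neighborhood. These nets have $\epsilon^{-O(1)}$ points in total. By Bernstein's concentration inequality and a union bound, with positive probability the error at all of them is at most a constant times

$$h\sqrt{\ell/G'}+\frac\ell{NG'}\le hm_0^{-1/2}+\frac1{Nm_0}\le2\epsilon.$$

Here we used (7) and $N\le m_0$. All the functions involved are $O(1)$-Lipschitz, so the bound extends to the neighborhoods. ■

Fix a grid of mesh at most $\epsilon$ in $[0,1]$, with $O(1/\epsilon)$ points. We record the following data.

1. For each affine piece of each $\underline V$, its first and last grid points, if any, and its values there to precision $\epsilon$.
2. The parameters of $\widetilde Q$ and of all the $A_S$, rounded so that each function changes by $O(\epsilon)$ on the cube.
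3. The endpoints of each segment $S$, to within distance $h$.

Each number takes $O(\ell)$ bits, so the record has $O(m_0\ell^{4k+1})$ bits.

For a grid point $x$, let $\widetilde V(x)$ be the largest of two kinds of candidate values. The first are the values at $x$ of the recorded affine pieces that contain $x$. The second are the recorded values of $(\widetilde Q+A_S)(x,a)$, over all $S$ and all $a\in[0,1]^k$ such that $(x,a)$ is within $3h$ of the recorded segment.

Every candidate is at most $V(x)+O(\epsilon)$, by Lemmas 14 and 15. Applying the conclusion of Step 3 to a greedy point above $x$ shows that some candidate is at least $V(x)-O(\epsilon)$. Thus the record determines $V$ within $O(\epsilon)$ on the grid. Since $V$ is $1$-Lipschitz, it does so on all of $[0,1]$. Hence

$$\log\mathcal N(\mathcal V(1),C\epsilon,L^\infty)\lesssim\epsilon^{-p}\log^{4k+1}(1/\epsilon),$$

which completes the proof of Theorem 6. ■

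### A.3 Proof of Theorem 9

(a) Induction over the layers gives $|Q|\le M$ on the cube. Let $|A_l|$ denote the entrywise absolute value of $A_l$. The entries of the row vector $|A_L|\cdots|A_0|$ are coordinatewise Lipschitz constants for $Q$, and their sum is at most $M$. Both properties pass to the maximum over $a$.

(b) Take $M=1$, and let $\lambda_i$ be the weights associated with $f$. We encode a state in the action by the long code of Bellare et al. (1998). As penalties, we use a version of the test of Håstad (2001) and the self-correction of Blum et al. (1993).

Let $S\subset[0,1]^d$ be a finite $(\epsilon/2)$-net in the maximum norm. Index the action coordinates by $U\in\{\pm1\}^S$, and put $\alpha(U)=2a_U-1$. We first consider vertices of the action cube, so that $\alpha$ takes values in $\{\pm1\}$. Write $\hat\alpha(T)$, $T\subset S$, for its Fourier–Walsh coefficients. The codeword of $y\in S$ is $\alpha_y(U)=U_y$.

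Let $U,U'$ be uniform on $\{\pm1\}^S$. For $g:S\to[-1,1]$, let $Z_g$ have independent sign coordinates with means $g(y)$. These vectors are independent, and their products are taken coordinatewise. Define

$$\Psi=\tfrac12-\mathbb E[\alpha(U)\alpha(U')\alpha(UU'Z_{1/2})]+(\mathbb E\alpha(U))^3=\tfrac12-\sum_{T\ne\emptyset}2^{-|T|}\hat\alpha(T)^3,$$

$$\Lambda_g=\mathbb E\,\alpha(Z_g),\qquad\Psi_g=\mathbb E[1-\alpha(Z_g)\alpha(U)\alpha(UZ_g)].$$

At $\alpha=\alpha_y$, we have $\Psi=\Psi_g=0$ and $\Lambda_g=g(y)$.

For general $\alpha$, choose $y$ maximizing $\hat\alpha(\{y\})$, and write this coefficient as $1-2\delta$. Then $\alpha$ differs from $\alpha_y$ on a fraction $\delta$ of its inputs. Parseval's identity gives

$$\Psi\ge\tfrac12-\max\{\tfrac12-\delta,\tfrac14\}=\min\{\delta,\tfrac14\}.$$

Both $U$ and $UZ_g$ are uniform, so $\alpha(U)\alpha(UZ_g)=(Z_g)_y$ except with probability at most $2\delta$. Also, $\Psi_g=\mathbb E|\alpha(Z_g)-\alpha(U)\alpha(UZ_g)|$. Therefore

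$$|\Lambda_g-g(y)|\le\Psi_g+\min\{4\delta,2\}\le\Psi_g+8\Psi.\tag{8}$$

With $g_i(y)=y_i$, put

$$Q_0=\Lambda_f-\sum_i\lambda_i|x_i-\Lambda_{g_i}|-\Psi_f-\sum_i\lambda_i\Psi_{g_i}-16\Psi.$$

By (8), and by equality at the codewords, the maximum of $Q_0(x,\cdot)$ over the vertices is

$$\max_{y\in S}\Big(f(y)-\sum_i\lambda_i|x_i-y_i|\Big)\in[f(x)-\epsilon,f(x)].\tag{9}$$

A product of at most three values of $\alpha$ is a function of a sum of at most three bits. On the vertices, it agrees with a network (3) whose total weight is bounded by an absolute constant. The same holds for averages of such products. Each $\Lambda_g$ is affine in $a$, with coefficients of total size at most three. Hence $Q_0$ agrees, whenever $a$ is a vertex, with a finite network $Q_1$ of total weight at most an absolute constant $C'$.

Let $\mu_U$ be the coordinatewise Lipschitz constants of $Q_1$ from part (a), so that $\sum_U\mu_U\le C'$. Set

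$$Q=Q_1-\sum_U\mu_U\min\{a_U,1-a_U\}.$$

Rounding $a$ to a nearest vertex cannot decrease $Q$, so $V_Q$ equals (9). Finally, $\min\{a,1-a\}=\sigma(a)-\sigma(2a-1)$ on $[0,1]$, so $Q$ has total weight at most $5C'$. ■

### A.4 Proof of Theorem 11

*Lower bound.* Apply Lemma 13 with norm bound $\min\{M,1/4\}$. In model $y$, every state is uniform on $[0,1]^d$ and independent of the past. The reward takes values in $\{\pm1\}$ and has conditional mean

$$Q_y(x,a)-\gamma\int f_y\in[-\tfrac12,\tfrac12].$$

Then $Q_y$ solves the Bellman optimality equation, so $Q^*=Q_y$ and $V^*=f_y$. The policy $a^\circ$ is optimal in every model. Under it the triples $(X_i,A_i,R_i)$ are i.i.d., so Assumption 10 holds.

Along this policy, the reward means of two models differ by at most $4\epsilon$. The Kullback–Leibler divergence between the laws of their samples is therefore $O(n\epsilon^2)$. The logarithm of the number of models is $\gtrsim\epsilon^{-p}$, and their value functions are $c\epsilon$-separated in $L^2$. Fano's inequality (Tsybakov, 2009, Theorem 2.5), with $\epsilon$ a small multiple of $n^{-1/(2+p)}$, gives the claim. The policy and the transition kernel are the same in all the models.

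*Upper bound.* Choose an integer $T\asymp(\log n)^{\max\{1,1/\eta\}}$ with $\gamma^T\le1/n$ and $\bar\beta\exp(-c_0T^\eta)\le n^{-2}$. Divide the trajectory into blocks of length $T$, and keep $m=\lfloor n/(2T)\rfloor$ alternate blocks. From a block starting at time $i$, form the pair $(X_i,Y_i)$ with

$$Y_i=\sum_{s=0}^{T-1}\gamma^sR_{i+s}.$$

The responses are bounded. Since the policy is optimal, $f(x)=\mathbb E[Y_i\mid X_i=x]$ satisfies $|f-V^*|\lesssim1/n$.

Let $\mathcal C\subset\mathcal V(M)$ be a minimal uniform $\epsilon$-cover of $\mathcal V(M)$, and let $\widehat V$ be the least-squares fit over $\mathcal C$. If the pairs were independent, the oracle inequality for a finite class (Györfi et al., 2002, Theorem 7.1) would give

$$\mathbb E\|\widehat V-f\|_{L^2(\nu)}^2\le2\min_{g\in\mathcal C}\|g-f\|_{L^2(\nu)}^2+\frac{C(1+\log|\mathcal C|)}m.$$

By Lemma 4.1 of Yu (1994), replacing the retained blocks by independent copies changes the expectation of a bounded function by $O(m\beta_T)=O(1/n)$. Since $V^*\in\mathcal V(M)$, Theorem 6 yields

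$$\mathbb E\|\widehat V-V^*\|_{L^2(\nu)}^2\lesssim\epsilon^2+\frac Tn\,\epsilon^{-p}\log^\vartheta(1/\epsilon)+\frac1n.$$

Taking $\epsilon=n^{-1/(2+p)}$ completes the proof. ■

## References

A. Antos, C. Szepesvári, and R. Munos. Fitted Q-iteration in continuous action-space MDPs. *Advances in Neural Information Processing Systems*, 20, 2007.

M. Bellare, O. Goldreich, and M. Sudan. Free bits, PCPs, and nonapproximability: towards tight results. *SIAM Journal on Computing*, 27, 1998.

M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47, 1993.

E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17, 1976.

L. Caffarelli and X. Cabré. *Fully Nonlinear Elliptic Equations*. American Mathematical Society, 1995.

*Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou.* arXiv:2612.20642, 2026.

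K. Dong, Y. Luo, and T. Ma. On the expressivity of neural networks for deep reinforcement learning. arXiv:1910.05927, 2019.

J. Fan, Z. Wang, Y. Xie, and Z. Yang. A theoretical analysis of deep Q-learning. arXiv:1901.00137, 2019.

X. Feng, Y. Jiao, L. Kang, B. Zhang, and F. Zhou. Over-parameterized deep nonparametric regression for dependent data with its applications to reinforcement learning. *Journal of Machine Learning Research*, 24, 2023.

N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *Conference on Learning Theory*, 2018.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48, 2001.

D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete & Computational Geometry*, 2, 1987.

M. Haußmann, M. M. Çelikok, and M. Kandemir. Fitted Q-iteration with continuous actions and adaptive data: smoothed coverage and minimax rates. arXiv:2605.05791, 2026.

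Y. Jiao, Y. Wang, and Y. Yang. Approximation bounds for norm constrained neural networks with applications to regression and GANs. *Applied and Computational Harmonic Analysis*, 65, 2023.

A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk*, 14, 1959.

T. Mao, J. W. Siegel, and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.

J. Nakhleh and R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

R. Parhi and R. D. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Transactions on Information Theory*, 69, 2023.

J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.

J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*, 24, 2024.

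M. Telgarsky. Benefits of depth in neural networks. *Conference on Learning Theory*, 2016.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Yang and D.-X. Zhou. Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. arXiv:2304.01561, 2023.

B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *The Annals of Probability*, 22, 1994.
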